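# The Price of the Logarithm in Sparse Recovery and Blind Demodulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Wakin and Tang showed that $J$ atoms out of $M$, each modulated by its own unknown waveform from an incoherent $K$-dimensional subspace, can be recovered from $KJ$ samples times logarithmic factors. We determine how far this can be improved, over all dictionaries, for the low-pass Fourier subspace of their simulations. Let $2\le J,K\le M$ and $\Lambda=\log(eM/J)$. First, exact recovery of all such signals by $\ell_{2,p}$ minimization, $0<p\le1$, needs order $KJ+(p+p^2K)J\Lambda$ samples for every dictionary, and Gaussian dictionaries attain this order. The convex program therefore needs the product $KJ\Lambda$, although unstructured measurements need only the sum $KJ+J\Lambda$. Second, recovery of a fixed signal with noise amplification $e^t$ has the sharp threshold
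$$N\sim\frac{J\Lambda}{\beta K\log\cosh(t/K)},$$
where $\beta=1$ for real and $\beta=2$ for complex dictionaries. This holds when $t$ and $N/(KJ)$ are large and $\log K=o(J\Lambda)$. The converse covers every decoder and every dictionary with at most the energy of a Gaussian one. The decoders for $p<1$ and at the sharp threshold are nonconvex.

## I. Introduction

### A. Overview

In the model of Xie, Wakin and Tang [1], a receiver observes $N$ samples of a sum of $J$ dictionary atoms. Each atom is multiplied by a different unknown waveform from a known $K$-dimensional subspace. For a Gaussian dictionary and a subspace of minimal coherence, they prove that $\ell_{2,1}$ minimization recovers a fixed signal when $N\gtrsim KJ\log M\log^2N$. Their error bound amplifies noise by $O(\sqrt J)$.

There are two reasons to hope for much less. The signal has only $KJ$ degrees of freedom, and unstructured measurements of the same lifted unknown succeed with $O(KJ+J\log(eM/J))$ samples. One might expect a better dictionary or a better decoder to reach these counts.

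We examine both options for low-pass waveforms. This is the subspace in the phase transition and direction-of-arrival experiments of [1]. It also describes atoms convolved with unknown filters of $K$ consecutive taps. No dictionary lets the convex program recover all signals at the additive rate. A nonconvex decoder can drop the logarithm, and we compute what this costs in stability.

### B. Setup and Notation

Throughout, $2\le K\le N$, $1\le J\le M$ and $\Lambda=\log(eM/J)$. The letters $c,C$ denote positive absolute constants, and $C_\varepsilon$ depends only on $\varepsilon$. A matrix is *$J$-sparse* if it has at most $J$ nonzero columns. The matrix $X_T$ keeps the columns in $T$ and zeroes the others. We write $\|X\|_{2,p}$ for the $\ell_p$ quasi-norm of the vector of Euclidean column norms, and $\mathbf 1_T$ for the indicator vector of $T$.

The field $\mathbb F$ is $\mathbb R$ (then $\beta=1$) or $\mathbb C$ (then $\beta=2$). A *Gaussian* matrix has independent standard normal entries in $\mathbb F$, each of second absolute moment one.

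Angles lie in $(-\pi,\pi]$, $d\mu=d\theta/2\pi$, and $\theta_n=2\pi n/N$ for $n\in\mathbb Z_N$. A *polynomial* is a scalar or vector polynomial in $e^{i\theta}$, identified with its coefficients. The Euclidean norm of a value is $|z(\theta)|$, and $\|z\|_2,\|z\|_\infty$ refer to $\mu$. By Cauchy–Schwarz,
$$\|z\|_\infty\le\sqrt m\,\|z\|_2\qquad\text{if }\deg z<m.\tag{I.1}$$
The kernel $\phi_k(\theta)=k^{-1}\sum_{j=0}^{k-1}e^{ij\theta}$ satisfies
$$\|\phi_k\|_2^2=\frac1k,\qquad|\phi_k(\theta)|\le\min\Big\{1,\frac{\pi}{k|\theta|}\Big\},\qquad|\phi_k(\theta)-1|\le\frac{k|\theta|}2.\tag{I.2}$$

Define
$$\Psi_D(t)=D\log\cosh(t/D).$$
With $b=\tanh(t/D)$, elementary estimates give
$$b\ge\frac t{D+t},\qquad\max\Big\{\frac{tb}2,\;t-D\Big\}\le\Psi_D(t)\le\min\Big\{tb,\frac{t^2}{2D}\Big\}.\tag{I.3}$$
In particular, $b\ge1/(2D)$ and $\Psi_D(t)\ge1/(4D)$ when $t,D\ge1$. Since $\tanh(\lambda v)\le\lambda\tanh v$ for $\lambda\ge1$ and $v\ge0$,
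$$\Psi_D(\lambda t)\le\lambda^2\Psi_D(t),\qquad\Psi_D(t)\le\lambda\Psi_{\lambda D}(t).\tag{I.4}$$

Finally, let $T'$ be a fixed and $T$ a uniformly random $s$-subset of $\{1,\dots,M\}$. A union bound over subsets of $T'$ gives
$$\Pr(|T\cap T'|\ge\gamma s)\le2^s(s/M)^{\gamma s},\qquad0<\gamma\le1.\tag{I.5}$$

### C. Problem Formulation

The subspace is spanned by the columns of $B$, where $B_{nk}=N^{-1/2}e^{ik\theta_n}$ for $0\le k<K$. Its coherence in the sense of [1] has the best possible value, $\mu_{\max}=1$. Let the dictionary $A$ have columns $A_1,\dots,A_M$ and rows $a_n^T$. The observation is
$$y=\sum_{j=1}^Mc_j\operatorname{diag}(Bh_j)A_j+\mathbf n,\qquad\|\mathbf n\|_2\le\eta.$$

Following [1], collect the unknowns in the $J$-sparse matrix $X_0=[c_1h_1\ \cdots\ c_Mh_M]$. We identify $X\in\mathbb C^{K\times M}$ with the $\mathbb C^M$-valued polynomial $x$ whose coefficients are the rows of $X$. Then $y=\mathcal L(X_0)+\mathbf n$, where
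$$\mathcal L(X)_n=N^{-1/2}a_n^Tx(\theta_n).$$
For every $\theta$,
$$\|X\|_F^2=\|x\|_2^2=\frac1N\sum_n|x(\theta+\theta_n)|^2.\tag{I.6}$$

For $0<p\le1$ we consider the global minimizers of
$$\operatorname*{minimize}_X\ \|X\|_{2,p}\quad\text{subject to}\quad\|y-\mathcal L(X)\|_2\le\eta.\tag{I.7}$$
The program of [1] is the case $p=1$. A *decoder* is any measurable function of $(A,y,\eta)$ that returns an estimate $\hat X$.

### D. Main Contributions

The first contribution is the order of the optimal sample size for recovering all $J$-sparse matrices by (I.7), uniformly in $p$, when $2\le J,K\le M$. The lower bound makes no assumption on the dictionary, not even a normalization.

The second is the optimal trade-off between samples and noise amplification for a fixed signal, with its leading constant. It applies when the amplification and the oversampling ratio $N/(KJ)$ are large and $\log K=o(J\Lambda)$. In this regime the Gaussian dictionary is asymptotically optimal among dictionaries of the same energy over the same field.

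### E. Related Work

Ling and Strohmer [2] analyzed lifted $\ell_1$ minimization with a common modulation. Flinth [3] proved that $\ell_{2,1}$ minimization recovers a fixed signal from $O(KJ\log(1+KJ)\log(MK))$ Gaussian samples, also with amplification $O(\sqrt J)$. Support recovery is studied in [4], and restricted isometry bounds for related block diagonal matrices appear in [5]. These works give sufficient conditions, for more general subspaces or bases than ours.

Unstructured Gaussian measurements recover block-sparse vectors at the rate $KJ+J\Lambda$ [6]. Ayaz, Dirksen and Rauhut [7, Theorem 2.4] proved the matching lower bound for $\ell_{2,1}$ minimization. Dirksen and Ullrich [8] extended it to stable decoders. This additive bound is the strongest we know that applies to all dictionaries in (I.7). At $p=1$ we improve it by a factor of order $\min\{K,\Lambda\}$.

For ordinary sparse vectors, the term $pJ\Lambda$ is known from Chartrand and Staneva [9] and from Foucart, Pajor, Rauhut and Ullrich [10]. Our noiseless converse builds on the quotient-norm volume argument of [10]. The new step runs about $1+pK$ copies of it inside one $N$-dimensional space. The passage from restricted condition numbers to $\ell_p$ recovery is standard; see Foucart and Lai [11].

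Our extremal waveform is built from Dolph's Chebyshev window [12]. Lemma III.2 is a relative of the sharp Remez inequality on the circle [13] and of the potential-theoretic inequalities of [14]. A similar unweighted inequality follows from the nonlinear Plancherel identity [15]. We prove the localized form we need and claim no priority for that lemma.

Section II states the results, Sections III and IV prove them, and Section V lists what remains open.

## II. Main Results

The first theorem concerns recovery of all sparse matrices with one dictionary.

**Theorem II.1.** *(Noiseless case) Let $0<p\le1$ and*
$$N_p=KJ+(p+p^2K)J\Lambda.$$

- *(a) Let $J\ge2$ and let $A\in\mathbb C^{N\times M}$ be arbitrary. If every $J$-sparse $X_0$ is the unique solution of (I.7) with $\eta=0$, then $N\ge cN_p$.*
- *(b) Let $K\le M$, let $A$ be Gaussian, and let $N\ge CN_p$. With probability at least $1-e^{-cN/K}$, for every $J$-sparse $X_0$, every $\eta\ge0$ and every admissible noise, all solutions of (I.7) satisfy $\|\hat X-X_0\|_F\le e^{C/p}\eta$.*

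For the low-pass subspace, part (b) with $p=1$ removes the factors $\log^2N$ and $\sqrt J$ from the Gaussian results of [1]. Part (a) shows that the remaining $KJ\Lambda$ is necessary.

The condition $J\ge2$ is needed. Take $N=2K$ and $A_{nj}=e^{in\omega_j}$, $0\le n<N$, with distinct $\omega_j\in(0,2\pi/N)$. The $M$ blocks of $\mathcal L$ are isometries, and their ranges meet pairwise in $\{0\}$ by a Vandermonde argument. The equality case of the triangle inequality then gives exact $\ell_{2,1}$ recovery for $J=1$ and any $M$.

The guarantees of [1] concern one signal at a time. In the Gaussian case they rest on a *certificate*: a matrix $Y$ in the range of $\mathcal L^*$ that equals the normalized columns of $X_0$ on its support $T$ and has $\|Y_{T^c}\|_{2,\infty}\le1/2$. The product is necessary for this too.

**Proposition 1.** *Let $M>4J$ and let $A$ have any distribution. There is a deterministic $J$-sparse $X_0$ of rank one that has a certificate with probability at most*
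$$\Big(\frac{4J}M\Big)^{J/4}+\frac{CN}{KJ\log(M/4J)}.$$

The second theorem uses the quantifiers of the noisy theorem in [1]. The signal is fixed, the dictionary is random, and the noise is arbitrary.

**Theorem II.2.** *(Noisy case) Let $0<\varepsilon<1$, $t\ge C_\varepsilon$ and $N\ge C_\varepsilon KJ$. Put*
$$N_*(t)=\frac{J\Lambda}{\beta K\log\cosh(t/K)}.$$

- *(a) Let $N\ge(1+\varepsilon)N_*(t)$, let $A$ be Gaussian over $\mathbb F$, and fix a $J$-sparse $X_0$. With probability at least $1-Ke^{-\varepsilon J\Lambda/2}$, for every $\eta$ and every admissible noise, each $J$-sparse $\hat X$ with $\|y-\mathcal L(\hat X)\|_2\le\eta$ satisfies*
$$\|\hat X-X_0\|_F\le e^t\eta.\tag{II.1}$$
- *(b) Let $N\le(1-\varepsilon)N_*(t)$, and let $A\in\mathbb F^{N\times M}$ have any distribution with $\mathbb E\|A\|_F^2\le NM$. For every decoder there are $\eta>0$ and a deterministic $J$-sparse $X_0$ of rank one such that, with probability at least $1-\varepsilon$, some admissible noise makes (II.1) fail.*

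Both dictionary models of [1] meet the energy condition. Rank one means that all atoms share one waveform, so part (b) also applies to self-calibration [2].

The solution of $N=N_*(t)$ is
$$t_*=K\operatorname{arccosh}\exp\Big(\frac{J\Lambda}{\beta NK}\Big).$$
Suppose that $t_*\to\infty$, $N/(KJ)\to\infty$ and $\log K=o(J\Lambda)$. Since $\Psi_K$ is convex and vanishes at zero, the theorem shows that the best amplification is $\exp((1+o(1))t_*)$. If also $J\Lambda=o(NK)$, this equals
$$\exp\Big((1+o(1))\sqrt{\frac{2KJ\Lambda}{\beta N}}\Big).\tag{II.2}$$

The two theorems also describe what happens when the logarithm is dropped entirely. Let $N$ be a sufficiently large constant multiple of $KJ$, with $K\le M$, $\Lambda\le K^2$ and $\Lambda$ large. Theorem II.1(b) with $p=\Lambda^{-1/2}$ and Theorem II.2(b) show that the best amplification is
$$\exp\big(\Theta\big(\sqrt{\log(M/J)}\big)\big).$$

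## III. Proof of Theorem II.1

### A. Necessary Conditions for Exact Recovery

On the range of $\mathcal L$ define
$$q(y)=\min\{\|X\|_{2,p}^p:\mathcal L(X)=y\}.$$
This function is subadditive, $p$-homogeneous and positive away from zero. The next lemma says that packings attached to different localized waveforms multiply.

**Lemma III.1.** *There are $R\ge(1+pK)/193$ scalar polynomials $h_1,\dots,h_R$ of degree less than $K$ and unit norm, depending only on $K$ and $p$, with the following property. Let $A$ be any dictionary, and let $\mathcal F_1,\dots,\mathcal F_R$ be nonempty families of $s$-sets such that*
$$q\big(\mathcal L(h_l\mathbf 1_S-h_l\mathbf 1_{S'})\big)\ge s/4\quad\text{for distinct }S,S'\in\mathcal F_l.\tag{III.1}$$
*Then $\sum_l\log|\mathcal F_l|\le6N/p$.*

*Proof.* Put $r=\lceil2/p\rceil$, $k=\lceil K/(2r)\rceil$ and $R=\max\{1,\lfloor k/16\rfloor\}$. Since $r\le3/p$, we have $R\ge\max\{1,pK/192\}\ge(1+pK)/193$. Define
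$$g_l(\theta)=\phi_k(\theta-2\pi l/R)^r,\qquad\kappa=\|g_1^2\|_2,\qquad h_l=g_l^2/\kappa.$$
Each $g_l$ has degree $d=r(k-1)$, and $2d<K$. By (I.1) and (I.2), $\kappa\ge(2rk)^{-1/2}$ and $\|g_l\|_2\le k^{-1/2}$.

Let $l,l'$ have cyclic distance $m\ge1$, so that $R\le k/16$. Every angle is at distance at least $\pi m/R$ from one of the two centers. Hence $|g_lg_{l'}|\le(16m)^{-r}(|g_l|+|g_{l'}|)$, and
$$\|g_lg_{l'}\|_2/\kappa\le2\sqrt{2r}\,(16m)^{-r}\le(8m)^{-r}.$$
As $rp\ge2$,
$$\sum_{l'\ne l}\big(\|g_lg_{l'}\|_2/\kappa\big)^p\le2\sum_{m\ge1}(8m)^{-2}<\frac1{16}.\tag{III.2}$$

For a $\mathbb C^M$-valued polynomial $x$ of degree at most $d$, set
$$\Phi(x)=\big(\kappa^{-1}\mathcal L(g_lx)\big)_{l=1}^R.$$
Whatever the dictionary, $\mathcal L(g_lx)_n=g_l(\theta_n)\mathcal L(x)_n$. Thus $\Phi(x)$ is a linear function of $\mathcal L(x)$, and the range $V$ of $\Phi$ has complex dimension at most $N$. Equip $V$ with $q_\infty(y_1,\dots,y_R)=\max_lq(y_l)$.

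For $(S_1,\dots,S_R)\in\prod_l\mathcal F_l$, take $x=\sum_lg_l\mathbf 1_{S_l}$. By (III.2),
$$\|\kappa^{-1}g_lx-h_l\mathbf 1_{S_l}\|_{2,p}^p\le s/16\quad\text{for every }l.$$
The points $\Phi(x)$ therefore have $q_\infty\le17s/16$. By (III.1), their pairwise distances are at least $s/4-2s/16=s/8$.

The open balls of radius $s/16$ around these points are disjoint and lie in the ball of radius $18s/16$ around zero. Comparing volumes in $V$ gives $\prod_l|\mathcal F_l|\le18^{2N/p}\le e^{6N/p}$. ∎

### B. Proof of Theorem II.1 for an Arbitrary Dictionary

Suppose a family contains a fraction $f$ of all $s$-sets. By (I.5) with $\gamma=1/2$, greedy selection finds at least
$$f\,(M/4s)^{s/2}\tag{III.3}$$
members whose pairwise intersections have fewer than $s/2$ elements.

Under the hypothesis of part (a), $\mathcal L$ is injective on each support of size $J$. So $N\ge KJ$. This suffices when $\Lambda<4$, since then $N_p\le9KJ$.

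Otherwise take $s=\lfloor J/2\rfloor\ge J/3$, and let every $\mathcal F_l$ be the family given by (III.3) with $f=1$. The matrix $h_l(\mathbf 1_S-\mathbf 1_{S'})$ is $J$-sparse and hence a minimizer. The left side of (III.1) thus equals $|S\triangle S'|>s$. Also $\log(M/4s)\ge\Lambda-2\ge\Lambda/2$. Lemma III.1 gives
$$N\ge\frac p6\cdot\frac{1+pK}{193}\cdot\frac J6\cdot\frac\Lambda2.$$
Together with $N\ge KJ$, this proves part (a). ∎

*Proof of Proposition 1.* Take $p=1$ and $s=J$, and fix $A$. Let $f_l$ be the fraction of $J$-sets $S$ for which $h_l\mathbf 1_S$ has a certificate.

For such a certificate $Y$, the number $\langle X,Y\rangle$ depends only on $\mathcal L(X)$, and $\|Y\|_{2,\infty}\le1$. Hence $q(\mathcal L(X))\ge\operatorname{Re}\langle X,Y\rangle$. If $|S\cap S'|<J/2$, the left side of (III.1) is therefore at least
$$|S\setminus S'|-\tfrac12|S'\setminus S|>J/4.$$

For each $l$ with $f_l\ge(4J/M)^{J/4}$, (III.3) supplies an admissible family of size at least $(M/4J)^{J/4}$. For the other $l$, use a single set. By Lemma III.1, there are at most $24N/(J\log(M/4J))$ indices of the first kind. Thus $R^{-1}\sum_lf_l$ obeys the stated bound. Take the expectation over $A$ and choose the pair $(l,S)$ with the smallest probability. ∎

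### C. A Local Sampling Inequality

We turn to the Gaussian dictionary. The estimates below keep their leading constants so that they also serve Theorem II.2. The first lemma says that a polynomial with a high peak has a large logarithmic integral near the peak.

**Lemma III.2.** *Let $z$ be a vector polynomial of degree at most $D$, and let $u=\frac12\log(1+|z|^2)$. Suppose $u(0)\ge t>0$, and put $b=\tanh(t/D)$. Then*
$$\int u(\theta)\min\Big\{1,\frac{\pi^2b^2}{\theta^2}\Big\}\,d\mu\ge\Psi_D(t).$$

*Proof.* In the variable $\xi=\tan(\theta/2)$ we have $1+|z|^2=P(\xi)/(1+\xi^2)^D$, where $P(\xi)=P(0)\prod_j(1-\zeta_j\xi)$ is an algebraic polynomial.

Let $\varphi$ be uniform on $[0,\pi]$. Jensen's formula gives, for $\zeta\in\mathbb C$,
$$\mathbb E\log|1-\zeta/\cos\varphi|=\log\big|\zeta+\sqrt{\zeta^2-1}\big|\ge0,$$
where the square root is chosen to make the modulus at least one. Put $\xi=r/\cos\varphi$ with $r>0$. Apply the inequality to each factor of $P$, and the identity to $1\pm i\xi$. This yields
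$$\mathbb E\,u\big(2\arctan(r/\cos\varphi)\big)\ge t-D\operatorname{arcsinh}r.\tag{III.4}$$

Integrate (III.4) against $(1+r^2)^{-3/2}dr$ over $0<r<a$, where $a=\sinh(t/D)$. With $r=\sinh v$, the right side becomes
$$\int_0^{t/D}(t-Dv)\operatorname{sech}^2v\,dv=\Psi_D(t).$$

The variable $r/\cos\varphi$ has density $r/(\pi|\xi|\sqrt{\xi^2-r^2})$ on $|\xi|>r$. So the left side integrates $u$ against the density
$$\int_0^{\min\{a,|\xi|\}}\frac{r\,dr}{\pi|\xi|\sqrt{\xi^2-r^2}\,(1+r^2)^{3/2}}=\frac{\rho}{\pi(1+\xi^2)},$$
where
$$\rho=1-\sqrt{\frac{(1-a^2/\xi^2)_+}{1+a^2}}=1-\sqrt{\Big(1-\frac{b^2}{\sin^2(\theta/2)}\Big)_+}.$$
The integral is checked by differentiating $\sqrt{(\xi^2-r^2)/(1+r^2)}$ in $r$. Finally, $d\xi/(\pi(1+\xi^2))=d\mu$, $u\ge0$, and $\rho\le\min\{1,\pi^2b^2/\theta^2\}$. ∎

We need two standard facts. Bernstein's inequality states that $\max_{|\zeta|=1}|P'(\zeta)|\le D\max_{|\zeta|=1}|P(\zeta)|$ for an algebraic polynomial of degree at most $D$. It extends to vector polynomials by taking inner products. Also, a Gaussian $w\times s$ matrix $G$ with $w\ge s$ satisfies
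$$\Pr\big(\|G\|>(3+r)\sqrt w\big)\le e^{-r^2w/2},\qquad r>0.\tag{III.5}$$
This follows from Gaussian concentration and the real bound $\mathbb E\|G\|\le\sqrt w+\sqrt s$, applied to the real and imaginary parts [17, Chapters 8 and 9].

**Lemma III.3.** *Let $0<\delta\le1/100$, $t\ge C_\delta$ and $N\ge C_\delta Ds$, where $D,s$ are positive integers. Let $a_n\in\mathbb F^s$, $n\in\mathbb Z_N$, be independent Gaussian vectors. There is a nonempty set $W\subset\mathbb Z_N$, depending only on $N,D,t,\delta$, such that with probability at least $1-2e^{-(1-14\delta)\beta N\Psi_D(t)}$, every $\mathbb C^s$-valued polynomial $z$ of degree at most $D$ satisfies*
$$|z(0)|\le\delta\|z\|_\infty+\frac{2e^t}\delta[z],\qquad[z]^2:=\frac1{|W|}\sum_{n\in W}|a_n^Tz(\theta_n)|^2.\tag{III.6}$$

*Proof.* Write $\Psi=\Psi_D(t)$, $b=\tanh(t/D)$ and $\tau=e^{-t}$. Define
$$\alpha=\min\{\pi,b/\delta\},\quad I=(-\alpha,\alpha],\quad W=\{n:\theta_n\in I\},\quad w=|W|,$$
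and $m=\min\{D+1,\lceil e^2t/\delta\rceil\}$. Inequalities involving only $t$ and $\delta$ will hold once $C_\delta$ is large.

By (I.3), $b\ge\min\{t,D\}/(2D)$. Hence $m\le18Db/\delta$ and $Nb\ge C_\delta s/2$. Since $|w-N\alpha/\pi|\le1$ and $\pi b\le\alpha\le b/\delta$, we get $s\le Nb/2\le w\le Nb/\delta$. Using $tb\le2\Psi$,
$$\frac{10mst}\delta+4w\le\Big(\frac{360Ds}{\delta^2N}+\frac8{\delta t}\Big)N\Psi\le\delta N\Psi.\tag{III.7}$$

Let $\mathcal U$ be the set of $z$ with $\|z\|_\infty\le1$ and $|z(0)|\ge\delta$. By homogeneity, it suffices to prove $[z]\ge\delta\tau/2$ on $\mathcal U$.

*Step 1: a local net.* Expand $z=\sum_{j=0}^Dc_j(e^{i\theta}-1)^j$ and set $\|z\|_*=\sum_j\alpha^j|c_j|$. This norm dominates $\sup_I|z|$. Let $\tilde z$ keep the terms with $j<m$.

For $z\in\mathcal U$, Bernstein's inequality gives $|c_j|\le D^j/j!$. As $D\alpha\le t/\delta$, we have $\|\tilde z\|_*\le e^{t/\delta}$. Moreover, either $\tilde z=z$ or
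$$\|z-\tilde z\|_*\le\sum_{j\ge e^2t/\delta}\Big(\frac{et}{\delta j}\Big)^j\le\tau^3.$$

Choose a maximal $\tau^2$-separated set $\mathcal N\subset\mathcal U$ for $\|\cdot\|_*$. Its truncations are $\tau^2/2$-separated in a space of real dimension $2ms$. Therefore
$$|\mathcal N|\le(1+4e^{t/\delta+2t})^{2ms}\le e^{4mst/\delta}.\tag{III.8}$$

*Step 2: a logarithmic sum.* Fix $z\in\mathcal U$ and put $u=\frac12\log(1+|z|^2/(\delta\tau)^2)$. Then $u(0)\ge t$ and $0\le u\le2t$. If $\alpha<\pi$, the weight in Lemma III.2 has integral at most $\pi b^2/\alpha=\pi\delta b$ outside $I$. In all cases,
$$\int_Iu\,d\mu\ge\Psi-2\pi\delta tb\ge(1-13\delta)\Psi.$$

Define $\tilde u$ from $\tilde z$ in the same way. On $I$ we have $|u-\tilde u|\le\tau^3/(\delta\tau)\le1$, so $\tilde u\le3t$ there.

Since $|\tilde z|^2$ is a real trigonometric polynomial of degree less than $m$, each superlevel set of $\tilde u$ in $I$ is a union of at most $2m$ intervals. An interval of length $\ell$ contains at least $N\ell/2\pi-1$ grid points. Integrating over the levels in $[0,3t]$ gives $\sum_W\tilde u(\theta_n)\ge N\int_I\tilde u\,d\mu-6mt$. Returning to $u$ costs at most $w+N\alpha/\pi\le3w$, so
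$$\sum_{n\in W}u(\theta_n)\ge(1-13\delta)N\Psi-6mt-3w.\tag{III.9}$$

*Step 3: small balls.* For $v\in\mathbb C^s$,
$$\mathbb E\exp\big(-\tfrac\beta2|a_n^Tv|^2\big)\le(1+|v|^2)^{-\beta/2}.$$
In the complex case this is an equality. In the real case the left side is $\prod_j(1+\lambda_j)^{-1/2}$, where the eigenvalues $\lambda_j\ge0$ of $\operatorname{Re}(vv^H)$ sum to $|v|^2$.

Take $v=z(\theta_n)/(\delta\tau)$. Markov's inequality and independence give
$$\Pr([z]\le\delta\tau)\le\exp\Big(\frac{\beta w}2-\beta\sum_{n\in W}u(\theta_n)\Big).$$
By (III.7)–(III.9), we have $[z]>\delta\tau$ on all of $\mathcal N$, except with probability $e^{-(1-14\delta)\beta N\Psi}$.

*Step 4: leaving the net.* Let $G$ have rows $a_n^T$, $n\in W$. By (III.5) with $r=\sqrt{8t}$, we have $\|G\|\le t\sqrt w$, except with probability $e^{-4tw}\le e^{-2N\Psi}$. On this event,
$$[z]\le\sum_j\alpha^jw^{-1/2}\|Gc_j\|_2\le t\|z\|_*\quad\text{for all }z.$$
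Every $z\in\mathcal U$ then has $[z]\ge\delta\tau-t\tau^2\ge\delta\tau/2$. ∎

### D. Bounding the Smallest Singular Value and Operator Norm

Averaging the local inequality over translates gives a global one, with no factor depending on $K$ or $s$ in the norm bounds.

**Theorem III.1.** *Let $0<\varepsilon<1$, $t\ge C_\varepsilon$ and $N\ge C_\varepsilon Ks$. Let $A$ be Gaussian, and fix a set $S$ of $s$ columns. With probability at least $1-Ke^{-(1-\varepsilon)\beta N\Psi_K(t)}$, every $X$ supported in $S$ satisfies*
$$2e^{-t}\|X\|_F\le\|\mathcal L(X)\|_2\le e^t\|X\|_F.\tag{III.10}$$

*Proof.* Delete the columns outside $S$. Put $\delta=\varepsilon/100$, $k=\lceil\delta K\rceil$, $D=K+k-1\le(1+\delta)K$ and $t'=t/(1+\delta)$.

*Lower bound.* For each $\nu\in\mathbb Z_N$, apply Lemma III.3 with parameter $t'$ to the shifted rows $(a_{n+\nu})_n$. Call the resulting seminorm $[\cdot]_\nu$. By (I.4), $\Psi_D(t')\ge(1-3\delta)\Psi_K(t)$. So all $N$ inequalities hold, except with probability $2Ne^{-(1-17\delta)\beta N\Psi_K(t)}$.

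Use the $\nu$-th inequality on $z_\nu(\theta)=\phi_k(\theta)x(\theta+\theta_\nu)$, which has degree less than $D$. By (I.1), (I.2) and (I.6),
$$\frac1N\sum_\nu|z_\nu(0)|^2=\|X\|_F^2,\qquad\frac1N\sum_\nu\|z_\nu\|_\infty^2\le\frac Dk\|X\|_F^2,\qquad\frac1N\sum_\nu[z_\nu]_\nu^2\le\|\mathcal L(X)\|_2^2.$$
Minkowski's inequality now gives
$$\|X\|_F\le\delta\sqrt{D/k}\,\|X\|_F+2\delta^{-1}e^{t'}\|\mathcal L(X)\|_2.$$
Here $\delta\sqrt{D/k}\le1/2$ and $4\delta^{-1}e^{t'}\le e^t/2$, which proves the lower bound.

*Upper bound.* We use the moving-sum argument behind Gallagher's lemma [16]. Let $w=\lfloor N/(2\pi K)\rfloor\ge N/(13K)\ge s$. Let $G_\nu$ consist of rows $\nu,\dots,\nu+w-1$ of $A$. For $y\in\mathbb C^N$ put $f_n=y_n\bar a_n$ and $F_\nu=\sum_{n=0}^{w-1}f_{\nu+n}$.

The rows of $\mathcal L^*(y)$ are the unitary discrete Fourier coefficients $\hat f(j)$, $0\le j<K$. For these $j$ we have $\hat F(j)=w\phi_w(2\pi j/N)\hat f(j)$, and $|\phi_w(2\pi j/N)|\ge1/2$ by (I.2). Parseval's identity yields
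$$\frac{w^2}4\|\mathcal L^*(y)\|_F^2\le\sum_\nu|F_\nu|^2\le w\|y\|_2^2\max_\nu\|G_\nu\|^2.$$
By (III.5) with $r=6t$, we get $\|\mathcal L\|\le6+12t\le e^t$, except with probability $Ne^{-18t^2w}\le Ne^{-2N\Psi_K(t)}$.

The total failure probability is at most $3Ne^{-(1-17\delta)\beta N\Psi_K(t)}$. Since $N/K$ is large, $3N/K\le e^{\delta N/(4K)}\le e^{\delta N\Psi_K(t)}$. This gives the stated probability. ∎

### E. Proof of Theorem II.1 for a Random Gaussian Dictionary

Let $t_0\ge1$ be the constant of Theorem III.1 for $\varepsilon=1/2$. Put $t=t_0/p$, $\lambda=\lceil e^{4t_0}\rceil$ and $s=\min\{M,(\lambda+1)J\}$.

By (I.3), $1/\Psi_K(t)\le2(p+p^2K)$. There are at most $e^{(\lambda+1)J\Lambda}$ supports of size $s$, and $K\le M\le e^{J\Lambda}$. For $N\ge CN_p$, (III.10) therefore holds on all of them, except with probability
$$\exp\Big((\lambda+2)J\Lambda-\frac N{4(p+p^2K)}\Big)\le e^{-N/(16K)}.$$

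Let $H=\hat X-X_0$ and let $T$ be the support of $X_0$. Feasibility gives $\|\mathcal L(H)\|_2\le2\eta$. Minimality gives
$$\|H_{T^c}\|_{2,p}\le\|H_T\|_{2,p}\le J^{1/p-1/2}\|H_T\|_F.$$

Split $T^c$ into blocks $T_1,T_2,\dots$ of $\lambda J$ columns, in decreasing order of column norm; the last block may be shorter. Then $\|H_{T_{j+1}}\|_F\le(\lambda J)^{1/2-1/p}\|H_{T_j}\|_{2,p}$. Since $p\le1$, we also have $\sum_j\|H_{T_j}\|_{2,p}\le\|H_{T^c}\|_{2,p}$. Hence
$$\Sigma:=\sum_{j\ge2}\|H_{T_j}\|_F\le\lambda^{-1/(2p)}\|H_T\|_F\le e^{-2t}\|H_T\|_F.$$

By (III.10),
$$\|H_{T\cup T_1}\|_F\le\tfrac12e^t(2\eta+e^t\Sigma)\le e^t\eta+\tfrac12\|H_T\|_F.$$
Thus $\|H_{T\cup T_1}\|_F\le2e^t\eta$ and $\|H\|_F\le4e^{t_0/p}\eta$. This proves part (b). ∎

## IV. Proof of Theorem II.2

### A. Proof of Theorem II.2 for a Random Gaussian Dictionary

Let $T$ be the support of $X_0$. Apply Theorem III.1, with $\varepsilon/4$ in place of $\varepsilon$, to every set $T\cup T'$ with $|T'|=J$. There are at most $e^{J\Lambda}$ such sets, and $\beta N\Psi_K(t)\ge(1+\varepsilon)J\Lambda$. The failure probability is at most
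$$K\exp\big(J\Lambda-(1-\varepsilon/4)(1+\varepsilon)J\Lambda\big)\le Ke^{-\varepsilon J\Lambda/2}.$$
The difference $\hat X-X_0$ is supported in one of these sets, and its image has norm at most $2\eta$. Now (III.10) gives (II.1). ∎

### B. Constructing the Extremal Waveform

The next lemma is the counterpart of Lemma III.2. The same function $\Psi_D$ appears in both, which is why the threshold is sharp.

**Lemma IV.1.** *Let $K=D+k$ with integers $D,k\ge1$. Let $t>0$ and $b=\tanh(t/D)$. There are a polynomial $h$ of degree less than $K$ with $\|h\|_2=1$, and a function $U\ge0$ with $U(0)=t$, such that*
$$|h|\le2\sqrt K\,e^{U-t}|\phi_k|,\qquad\sum_nU(\theta_n)\le N\Psi_D(t)+t.$$
*Moreover, $U(\theta_n)>0$ for at most $Nb+1$ indices $n$.*

*Proof.* Let $v=t/D$ and let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$. Set
$$f(\theta)=\phi_k(\theta)\,e^{iD\theta/2}\,\frac{\mathsf T_D(\cosh v\cos(\theta/2))}{\cosh t},\qquad U(\theta)=D\operatorname{arccosh}\max\{1,\cosh v\cos(\theta/2)\}.$$
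By the parity of $\mathsf T_D$, $f$ is a polynomial of degree $K-1$. It satisfies $f(0)=1$ and $|f|\le2e^{U-t}|\phi_k|$. By (I.1), $\|f\|_2\ge K^{-1/2}$. So $h=f/\|f\|_2$ has the first property.

The function $U$ is positive exactly where $|\sin(\theta/2)|<b$. This forces $|\theta|<\pi b$ and gives the count of indices.

Differentiating the definition of $U$ in $v$ shows that
$$U(\theta)=D\int_0^v\frac{\tanh r\,\cos(\theta/2)}{\sqrt{\tanh^2r-\sin^2(\theta/2)}}\,\mathbf 1\{|\sin(\theta/2)|<\tanh r\}\,dr.$$
For fixed $r$, the integrand has $\mu$-integral $\tanh r$. Hence $\int U\,d\mu=\Psi_D(t)$. Since $U$ is nonincreasing in $|\theta|$, its sum over the grid is at most $U(0)+N\int U\,d\mu$. ∎

### C. Proof of Theorem II.2 for an Arbitrary Dictionary

The noise will round the observation to a finite set that is too small to identify the support.

Put $\delta=\varepsilon/100$, $t'=(1+\delta)t$, $k=\lceil\delta K\rceil$ and $D=K-k\ge1$. We have
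$$\Psi_D(t')\le(1+\delta)^2\Psi_D(t)\le\frac{(1+\delta)^2}{1-2\delta}\Psi_K(t).\tag{IV.1}$$
If $K\ge1/\delta$, this follows from (I.4) and $D\ge(1-2\delta)K$. Otherwise, use $\Psi_D(t)\le t$ and $\Psi_K(t)\ge t-1/\delta$ for the second step.

Take $h,U,b$ from Lemma IV.1 with parameter $t'$. Write $U_n=U(\theta_n)$, $W=\{n:U_n>0\}$ and $w=|W|$. Set $\eta=2e^{-t'}/\delta$.

*Step 1: a random signal.* Independently of $A$ and of each other, choose a uniform shift $\nu\in\mathbb Z_N$, a uniform $J$-set $T$, and uniform signs. Let $v\in\mathbb R^M$ have entries $\pm J^{-1/2}$ on $T$ and zeros elsewhere. Let $X_0$ correspond to the polynomial $h(\theta-\theta_\nu)v$. It has rank one, and
$$\mathcal L(X_0)_{n+\nu}=N^{-1/2}h(\theta_n)\sigma_n,\qquad\sigma_n=a_{n+\nu}^Tv\in\mathbb F.$$
Since $\mathbb Evv^T=I/M$ and $\nu$ is uniform, $\mathbb E|\sigma_n|^2=\mathbb E\|A\|_F^2/(NM)\le1$ for every $n$.

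*Step 2: the noise.* For $n\in W$, obtain $\tilde\sigma_n$ by rounding each real coordinate of $\sigma_n$ to the nearest multiple of $e^{-U_n}$. For $n\notin W$, put $\tilde\sigma_n=0$. In both cases $\mathbb E|\sigma_n-\tilde\sigma_n|^2\le e^{-2U_n}$.

Choose the noise so that $y_{n+\nu}=N^{-1/2}h(\theta_n)\tilde\sigma_n$. Lemma IV.1 gives
$$\mathbb E\|\mathbf n\|_2^2\le\frac{4Ke^{-2t'}}N\sum_n|\phi_k(\theta_n)|^2=\frac{4Ke^{-2t'}}k\le\delta\eta^2.$$
By Markov's inequality, the event
$$\mathcal E=\Big\{\|\mathbf n\|_2\le\eta,\ \ \sum_{n\in W}|\sigma_n|^2\le w/\delta\Big\}$$
has probability at least $1-2\delta$.

*Step 3: counting observations.* The rounding cells in $\mathbb F^w=\mathbb R^{\beta w}$ have volume $\exp(-\beta\sum_nU_n)$ and diameter at most $\sqrt{\beta w}$. Those meeting the ball of radius $\sqrt{w/\delta}$ lie in the ball of radius $2\sqrt{\beta w/\delta}$, whose volume is at most $(9/\sqrt\delta)^{\beta w}$.

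Given $\nu$, the vector $y$ therefore takes at most $Q$ values on $\mathcal E$, where
$$\log Q\le\beta\big(N\Psi_D(t')+t'+(Nb+1)\log(9/\sqrt\delta)\big).$$
We have $N\Psi_D(t')\ge Nbt'/2$, and both $t'$ and $Nb\ge N/(2K)$ are large. So the last two terms in the parentheses sum to at most $\delta N\Psi_D(t')$. By (IV.1) and $N\le(1-\varepsilon)N_*(t)$,
$$\log Q\le\frac{(1+\delta)^3}{1-2\delta}(1-\varepsilon)J\Lambda\le(1-\varepsilon/2)J\Lambda.\tag{IV.2}$$

*Step 4: counting signals.* Condition on $(A,\nu)$. On $\mathcal E$, the decoder's output belongs to a fixed list of at most $Q$ matrices.

If two of our signals are within $\sqrt\delta/2$ of the same matrix, their vectors satisfy $\|v-v'\|_2^2\le\delta$. Their supports then share at least $(1-\delta)J$ elements. By (I.5) and (IV.2),
$$\Pr\big(\mathcal E\cap\{\|\hat X-X_0\|_F\le\sqrt\delta/2\}\big)\le Q\,2^J(J/M)^{(1-\delta)J}\le e^{-(\varepsilon/2-\delta)J\Lambda+2J}.$$
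The hypotheses imply $\Lambda\ge N\Psi_K(t)/J\ge C_\varepsilon/4$, so the right side is at most $\delta$.

For large $t$ we have $e^t\eta=2e^{-\delta t}/\delta\le\sqrt\delta/2$. Thus, with probability at least $1-3\delta$, the noise is admissible and (II.1) fails. The signal is independent of $A$, so some fixed value of it has at least this conditional probability. This proves part (b). ∎

## V. Conclusion

For low-pass modulation, the factor $\log(eM/J)$ in the sample bound of [1] cannot be removed by designing the dictionary. It multiplies $KJ$ whenever $\ell_{2,1}$ minimization recovers all $J$-sparse signals with $J\ge2$. Nonconvex decoding exchanges this factor for noise amplification, and Theorem II.2 gives the asymptotically exact rate of exchange.

Three questions remain. We do not know whether a polynomial-time decoder attains (II.2). The leading constant is undetermined when $N/(KJ)$ stays bounded. Our proofs also use the structure of one-dimensional low-pass waveforms, so they do not settle the trade-off for other subspaces, such as the two-dimensional point spread functions in [1].
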